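# Tilting the Square Root: A Short Proof of Completely Bounded Norm Estimates for Continual Counting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $M_{\mathsf{count}}$ be the $T\times T$ lower-triangular all-ones matrix. Henzinger and Upadhyay stated that

$$\frac1\pi\sqrt{(\log T)^2-2\log T+2-\frac1T}\;\le\;\|M_{\mathsf{count}}\|_{\mathsf{cb}}\;\le\;1+\frac{\log(T-1)}{\pi}.$$

We give a short, elementary proof of the lower bound for all $T\ge1$ and of the upper bound for all $T\ge4$. The upper bound is false for $T=2,3$, so these ranges are the largest possible. Our factors are explicit and lower triangular. For $T\ge8$, they come from placing a geometric diagonal matrix and its inverse between two copies of $M_{\mathsf{count}}^{1/2}$. The four smaller sizes follow from a one-step recursion. The proof needs no duality theorem, spectral decomposition, or estimate of a trigonometric sum.

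## 1 Introduction

In private counting under continual observation [DNPR10, CSS11], a curator receives $T$ bits one at a time and publishes a noisy total after each of them. If $v$ is the stream, the exact totals are the entries of $M_{\mathsf{count}}v$, where

$$M_{\mathsf{count}}[i,j]=\begin{cases}1& i\ge j\\ 0& i<j\end{cases}\qquad(0\le i,j\le T-1).$$

Given $M_{\mathsf{count}}=LR$, the factorization mechanism publishes $L(Rv+z)$ for a Gaussian vector $z$. At a fixed privacy level, the largest standard deviation of an output is proportional to

$$\mathrm{cost}(L,R):=\|L\|_{2\to\infty}\|R\|_{1\to2},$$

the largest Euclidean row norm of $L$ times the largest Euclidean column norm of $R$. The least possible cost is the *completely bounded norm* $\|M_{\mathsf{count}}\|_{\mathsf{cb}}$. When both factors are lower triangular, the mechanism can be run as the bits arrive.

The main theorem of Henzinger and Upadhyay [HU22, Theorem 1] locates this norm up to an additive constant. Their argument for the upper bound has a gap, and the later results that imply it for large $T$ need delicate asymptotic estimates. This leaves the following question:

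> For which $T$ does the bound hold, and is there a short proof for all of them?

Throughout, logarithms are natural, matrices are real, and indices start at $0$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\bullet$ for the entrywise product, $\mathbf 1$ for the all-ones vector, and $H_T=\sum_{k=1}^T1/k$.

### 1.1 Our results

**Bounding $\|M_{\mathsf{count}}\|_{\mathsf{cb}}$.** We prove each inequality of [HU22, Theorem 1] for every $T$ at which it is true.

**Theorem 1.** *For every $T\ge1$,*

$$\|M_{\mathsf{count}}\|_{\mathsf{cb}}\;\ge\;\frac{H_T}{\pi}\;\ge\;\frac1\pi\sqrt{(\log T)^2-2\log T+2-\frac1T}.\tag{1}$$

*For every $T\ge4$, there are explicit lower-triangular $T\times T$ matrices $L,R$ with $LR=M_{\mathsf{count}}$ and*

$$\|M_{\mathsf{count}}\|_{\mathsf{cb}}\;\le\;\mathrm{cost}(L,R)\;\le\;1+\frac{\log(T-1)}{\pi}.\tag{2}$$

*For $T=2$ and $T=3$, we have $\|M_{\mathsf{count}}\|_{\mathsf{cb}}>1+\log(T-1)/\pi$.*

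The statement in [HU22] does not restrict $T$. The last sentence of Theorem 1 shows that it must, and at $T=1$ the right side of (2) is undefined.

The idea behind (2) is as follows. Up to a bounded term, row $n$ of $M_{\mathsf{count}}^{1/2}$ has squared norm $\frac1\pi\log(n+1)$, and column $n$ has squared norm $\frac1\pi\log(T-n)$. The cost of the square root is therefore set by its last row and its first column. A geometric weight between the two factors lowers the late rows and the early columns at the same time. By symmetry only the rows have to be estimated, and for this it is enough that the logarithm lies below its tangent and the exponential lies above it.

**Bounding $\|M_{\mathsf{average}}\|_{\mathsf{cb}}$.** The second theorem of [HU22] concerns the matrix $M_{\mathsf{average}}$ obtained by dividing row $i$ of $M_{\mathsf{count}}$ by $i+1$. Its norm is exactly $1$. Indeed, its rows have norm at most $1$, so the factorization $M_{\mathsf{average}}\cdot I$ has cost $1$, and the test matrix $Q=I$ in Section 2 gives the reverse inequality. We do not return to it.

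### 1.2 Detailed Comparison with Previous Works

**The square root.** The factorization $L=R=M_{\mathsf{count}}^{1/2}$ appears in Bennett [Ben77] and is the one used in [HU22, FHU23]. The last step in [HU22] bounds $\sum_{i=1}^{T-1}1/i$ by $\log(T-1)$, which is false. A finer analysis cannot repair this, because the square root has cost $\frac1\pi\log T+1.066\ldots+o(1)$ [Wat30, HKU25]. No other pair of lower-triangular Toeplitz factors does better [DMP+24]. Our factors are not Toeplitz, but for $T\ge8$ they are still determined by one vector of length $T$ and one scalar.

**Circulants.** The shortest earlier route to (2) that we know is the bound of Mathias [Mat93],

$$\|M_{\mathsf{count}}\|_{\mathsf{cb}}\le\frac12+\frac1{2T}\sum_{j=1}^T\csc\frac{(2j-1)\pi}{2T},$$

which Henzinger and Upadhyay [HU25] attained by an explicit factorization. One diagonalizes a circulant-type matrix and then evaluates the sum, obtaining $\frac1\pi\log T+0.981\ldots+o(1)$ [HKU25]. To reach (2), this evaluation has to be accurate to within $0.019$. Even then it gives (2) only for large $T$: numerically, Mathias's bound exceeds the right side of (2) up to $T=17$.

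**Normalization.** The closest work is that of Henzinger, Kalinin and Upadhyay [HKU25]. They normalize the columns of the square root and obtain cost $\frac1\pi\log T+0.845\ldots+o(1)$. The idea of exploiting the imbalance between its rows and columns is theirs. In their construction the left factor becomes $M_{\mathsf{count}}DM_{\mathsf{count}}^{-1/2}$ for a diagonal $D$, and bounding its rows takes summation by parts, a split of the summation range, and five error terms. We put the diagonal matrix *between* the factors, so every entry remains a single product. Remark 1 recovers their constant in a few lines.

Henzinger, Kalinin, Upadhyay and Upadhyay [HKUU26] have since found the optimal constant $0.701\ldots$, using a padded and normalized singular value decomposition. Their result is asymptotically stronger than (2), and we do not reprove it. We know of no earlier proof of (2) that covers all $T\ge4$.

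**Lower bounds.** We claim no new idea for (1). Testing against a Hilbert-type matrix is classical [KP70, ACN92] and is also the method of [HU22]. We use the half-integer version of that matrix, whose norm is bounded by one integral, as in Toeplitz's proof of Hilbert's inequality (see [HLP52]). The singular values of $M_{\mathsf{count}}$ give a better additive constant [MNT20, HKU25].

## 2 Concepts from operator algebra

We use the definition

$$\|W\|_{\mathsf{cb}}=\max_{Q\ne0}\frac{\|Q\bullet W\|}{\|Q\|}.$$

A theorem of Haagerup [Haa80] identifies this with the least cost of a factorization of $W$. We need only the easy direction, which goes back to Schur:

$$\|LR\|_{\mathsf{cb}}\le\mathrm{cost}(L,R).\tag{3}$$

To prove it, take unit vectors $x,y$ and put $x_k[i]=x[i]L[i,k]$ and $y_k[j]=y[j]R[k,j]$. By Cauchy–Schwarz,

$$\big|x^\top(Q\bullet LR)y\big|=\Big|\sum_kx_k^\top Qy_k\Big|\le\|Q\|\Big(\sum_k\|x_k\|^2\Big)^{1/2}\Big(\sum_k\|y_k\|^2\Big)^{1/2}\le\|Q\|\,\mathrm{cost}(L,R).$$

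Our upper bounds exhibit factors and our lower bounds exhibit a matrix $Q$. By (3), Theorem 1 therefore holds under either definition of the norm, without Haagerup's theorem.

## 3 Proofs of the Main Results

Let $a_m=4^{-m}\binom{2m}{m}$. We first record two standard facts; for the second, see also [CQ05].

**Lemma 1.** *For every $m\ge0$, we have $\sum_{k=0}^ma_ka_{m-k}=1$ and $\pi a_m^2\le 1/(m+\frac14)$.*

*Proof.* The identity follows by squaring $\sum_ma_mz^m=(1-z)^{-1/2}$. For the inequality, put $b_m=(m+\frac14)a_m^2$. For $m\ge1$ we have $a_m/a_{m-1}=(2m-1)/(2m)$, so

$$\frac{b_m}{b_{m-1}}=\frac{16m^3-12m^2+1}{16m^3-12m^2}>1.$$

Thus $b_m$ increases to its limit, which is $1/\pi$ by Wallis's formula. $\square$

### 3.1 Proof of the Upper Bound

#### 3.1.1 The tilted square root: $T\ge8$

Set

$$N=T-1,\qquad h=\pi-1+\log N,\qquad \rho=e^{4/(3Nh)}.$$

Our goal is $\pi\,\mathrm{cost}(L,R)\le h+1$. Define lower-triangular matrices by

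$$L[i,k]=a_{i-k}\,\rho^{-k/2}\quad(i\ge k),\qquad R[k,j]=\rho^{k/2}\,a_{k-j}\quad(k\ge j).$$

The powers of $\rho$ cancel in the product, so $LR=M_{\mathsf{count}}$ by Lemma 1. Row $n$ of $L$ has squared norm

$$s_n=\rho^{-n}\sum_{m=0}^na_m^2\rho^m,$$

and column $N-n$ of $R$ has squared norm $\rho^Ns_n$. Hence

$$\mathrm{cost}(L,R)=\rho^{N/2}\max_{0\le n\le N}s_n.\tag{4}$$

For $1\le m\le n$, convexity of $1/t$ and of $\rho^t$ gives

$$\frac1{m+1/4}\le\int_{m-1/4}^{m+3/4}\frac{dt}{t}\qquad\text{and}\qquad\frac{\rho^m-1}{m}\le\frac{\rho^n-1}{n}.$$

Writing $\rho^m=1+(\rho^m-1)$ and applying Lemma 1, we obtain for every $n\ge0$

$$\pi\rho^ns_n\le\pi+\sum_{m=1}^n\frac1{m+1/4}+\sum_{m=1}^n\frac{\rho^m-1}{m}\le\pi+\log\frac{4n+3}{3}+\rho^n-1.\tag{5}$$

The right side equals $\rho^n+h+\log t$, where $t=\frac{4n+3}{3N}$. The two tangent inequalities give

$$h+\log t\;\le\;h+(t-1)\;\le\;he^{(t-1)/h}\;=\;\rho^n\,he^{-(1-1/N)/h}.$$

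We can now cancel $\rho^n$, which leaves $\pi s_n\le1+he^{-(1-1/N)/h}$ for every $n$. Since $\rho^{N/2}=e^{2/(3h)}$, eq. (4) yields

$$\pi\,\mathrm{cost}(L,R)\le e^{2/(3h)}+he^{-(1/3-1/N)/h}.$$

Finally, $N\ge7$ implies $h>4$ and $\frac13-\frac1N\ge\frac4{21}$. The first term is therefore at most $e^{1/6}=1.1813\ldots<\frac{13}{11}$. By $e^{-u}\le1/(1+u)$, the second is at most

$$\frac{h}{1+4/(21h)}=h-\frac{4}{21+4/h}\le h-\frac2{11}.$$

Their sum is less than $h+1$. Together with (3), this proves (2) for $T\ge8$. $\square$

#### 3.1.2 Adding one row: $4\le T\le7$

Suppose that $LR$ is the counting matrix of some size, that the rows of $L$ are unit vectors, and that the columns of $R$ have squared norm at most $x$. The last row $\ell$ of $L$ satisfies $\ell R=\mathbf 1^\top$. So, for $0\le\theta<1$ and $\sigma=\sqrt{1-\theta^2}$, the product

$$\begin{pmatrix}L&0\\ \theta\ell&\sigma\end{pmatrix}\begin{pmatrix}R&0\\ \frac{1-\theta}{\sigma}\mathbf 1^\top&\frac1\sigma\end{pmatrix}$$

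is the counting matrix of the next size. The left factor again has unit rows, and $x$ is replaced by

$$\max\Big\{x+\frac{1-\theta}{1+\theta},\ \frac1{1-\theta^2}\Big\}.$$

Start from $L=R=(1)$ and $x=1$. The choices $\theta=\frac12,\frac35$ give $x=\frac43,\frac{19}{12}$ at $T=2,3$. Taking $\theta=\frac23$ from then on gives lower-triangular factors with $x=1+T/5$ for $T\ge4$. Their cost is at most $\sqrt{1+T/5}$, and this proves (2) in the remaining cases:

| $T$ | 4 | 5 | 6 | 7 |
|---|---|---|---|---|
| $\sqrt{1+T/5}$, rounded up | 1.342 | 1.415 | 1.484 | 1.550 |
| $1+\log(T-1)/\pi$, rounded down | 1.349 | 1.441 | 1.512 | 1.570 |

$\square$

### 3.2 Proof of the Lower Bounds

#### 3.2.1 Proof of eq. (1)

Let $\imath=\sqrt{-1}$ and take

$$Q[j,k]=\frac1{j-k+1/2}=\frac1{2\imath}\int_0^{2\pi}e^{\imath(j-k+1/2)t}\,dt.$$

For unit vectors $x,y$, Cauchy–Schwarz and Parseval's identity give

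$$|x^\top Qy|\le\frac12\int_0^{2\pi}\Big|\sum_jx[j]e^{\imath jt}\Big|\,\Big|\sum_ky[k]e^{-\imath kt}\Big|\,dt\le\pi.$$

Thus $\|Q\|\le\pi$. Summing the entries of $Q\bullet M_{\mathsf{count}}$ along its diagonals, we get

$$\pi\|M_{\mathsf{count}}\|_{\mathsf{cb}}\ge\frac{\mathbf 1^\top(Q\bullet M_{\mathsf{count}})\mathbf 1}{T}=\sum_{k=0}^{T-1}\frac{1-k/T}{k+1/2}\ge\sum_{k=0}^{T-1}\frac1{k+1/2}-1=1+\sum_{k=1}^{T-1}\frac1{k+1/2}\ge H_T.$$

The radicand in (1) equals $(\log T-1)^2+1-1/T$. It is at most $1$ for $T\le2$ and at most $(\log T)^2$ for $T\ge3$. In both cases it is at most $H_T^2$. $\square$

#### 3.2.2 The exceptions $T=2$ and $T=3$

The matrices

$$Q_2=\frac1{\sqrt2}\begin{pmatrix}1&-1\\1&1\end{pmatrix},\qquad Q_3=\frac13\begin{pmatrix}2&-2&-1\\1&2&-2\\2&1&2\end{pmatrix}$$

are orthogonal. For $T=2$, the matrix $Q_2\bullet M_{\mathsf{count}}$ maps $(2,1)^\top$ to $(2,3)^\top/\sqrt2$, so $\|M_{\mathsf{count}}\|_{\mathsf{cb}}\ge\sqrt{13/10}>1$. For $T=3$, the matrix $Q_3\bullet M_{\mathsf{count}}$ maps $(2,1,1)^\top$ to $(4,4,7)^\top/3$, so

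$$\|M_{\mathsf{count}}\|_{\mathsf{cb}}\ge\sqrt{3/2}>1.224>1+\frac{\log2}{\pi}=1.2206\ldots$$

This completes the proof of Theorem 1. $\square$

**Remark 1** (not needed for Theorem 1). Let $\gamma$ be Euler's constant. Watson's estimate [Wat30] (see also [HKU25, eq. (5)]) states that $\pi\sum_{m=0}^na_m^2\le\gamma+\log(16(n+1))$. Use it in place of the first two terms on the right of (5), and take $h=\gamma-1+\log(8T)$ and $\rho=e^{2/(Th)}$. The tangent step, now with $t=2(n+1)/T$, gives $\pi s_n\le1+he^{(2-T)/(Th)}$. By (4),

$$\mathrm{cost}(L,R)\le\frac{e^{1/h}+he^{1/(Th)}}{\pi}=\frac{\log T+\gamma+\log8}{\pi}+O\Big(\frac1{\log T}\Big).$$

Here $(\gamma+\log8)/\pi=0.845\ldots$ is the constant that [HKU25] obtain for the normalized square root.

## References

[ACN92] James R. Angelos, Carl C. Cowen, and Sivaram K. Narayan. Triangular truncation and finding the norm of a Hadamard multiplier. *Linear Algebra and its Applications*, 170:117–135, 1992.

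[Ben77] Grahame Bennett. Schur multipliers. *Duke Mathematical Journal*, 44(3):603–639, 1977.

[CQ05] Chao-Ping Chen and Feng Qi. The best bounds in Wallis' inequality. *Proceedings of the American Mathematical Society*, 133(2):397–401, 2005.

[CSS11] T.-H. Hubert Chan, Elaine Shi, and Dawn Song. Private and continual release of statistics. *ACM Transactions on Information and System Security*, 14(3), 2011.

[DMP+24] Krishnamurthy Dvijotham, H. Brendan McMahan, Krishna Pillutla, Thomas Steinke, and Abhradeep Thakurta. Efficient and near-optimal noise generation for streaming differential privacy. In *FOCS*, 2024. arXiv:2404.16706.

[DNPR10] Cynthia Dwork, Moni Naor, Toniann Pitassi, and Guy N. Rothblum. Differential privacy under continual observation. In *STOC*, 2010.

[FHU23] Hendrik Fichtenberger, Monika Henzinger, and Jalaj Upadhyay. Constant matters: Fine-grained error bound on differentially private continual observation. In *ICML*, 2023. arXiv:2202.11205.

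[Haa80] Uffe Haagerup. Decomposition of completely bounded maps on operator algebras. Manuscript, 1980.

[HKU25] Monika Henzinger, Nikita P. Kalinin, and Jalaj Upadhyay. Normalized square root: Sharper matrix factorization bounds for differentially private continual counting. arXiv:2509.14334, 2025.

[HKUU26] Monika Henzinger, Nikita Kalinin, Jalaj Upadhyay, and Sarvagya Upadhyay. Tight bound on differentially private continual counting. arXiv:2612.44794, 2026.

[HLP52] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Second edition, Cambridge University Press, 1952.

[HU22] Monika Henzinger and Jalaj Upadhyay. Constant matters: Fine-grained complexity of differentially private continual observation using completely bounded norms. Early version of [FHU23], 2022.

[HU25] Monika Henzinger and Jalaj Upadhyay. Improved differentially private continual observation using group algebra. In *SODA*, 2025. arXiv:2412.02840.

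[KP70] Stanisław Kwapień and Aleksander Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 34:43–68, 1970.

[Mat93] Roy Mathias. The Hadamard operator norm of a circulant and applications. *SIAM Journal on Matrix Analysis and Applications*, 14(4):1152–1167, 1993.

[MNT20] Jiří Matoušek, Aleksandar Nikolov, and Kunal Talwar. Factorization norms and hereditary discrepancy. *International Mathematics Research Notices*, 2020(3):751–780, 2020.

[Wat30] G. N. Watson. The constants of Landau and Lebesgue. *Quarterly Journal of Mathematics*, 1:310–318, 1930.
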